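# Mixed and Cyclical Learning with Heterogeneous Misspecified Models

Claude

*Autonomous unpublished manuscript*

This paper sharpens the characterization of long-run beliefs in Bohren and Hauser (2021), maintaining their assumptions. For any number of social types, I give a necessary and sufficient condition for each mixed outcome in which one type cycles and the others converge, a question they left open. The result requires certain average drifts to be nonzero, which I show is generic when signals are continuous. With two types, the same requirement yields exact conditions for almost sure cycling and for complete learning from every initial belief. For any number of types, and without this requirement, beliefs converge almost surely if a graph on the certain beliefs is acyclic. Finally, their theorem does not extend to three types as they state: all types can cycle forever even when correct learning is the only stable outcome.

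KEYWORDS: Model misspecification, Social learning, Mixed learning
JEL: C73, D83

## 1 Introduction

Who settles on a view when everyone watches the same history but reads it through a different incorrect model? Bohren and Hauser (2021, henceforth BH) study this question with a binary state and $k$ social types. Their main result, Theorem 4, reads long-run beliefs off the expected change, or *drift*, of each type's log likelihood ratio at the $2^k$ beliefs where everyone is certain. (I use the numbering of their February 3, 2021 version.) The result is exact for correct and incorrect learning. With several types, its conditions for the other outcomes are one-sided. For *mixed learning*, where some types converge and others cycle, BH give a necessary condition and leave sufficiency open.

My main result (Theorem 4) gives a necessary and sufficient condition, for any $k$, for every outcome in which at most one type cycles. Such an outcome occurs with positive probability if and only if it is accessible and stable. Stability requires the drift of each convergent type, averaged over the wandering belief of the cycling type, to reinforce her view. When $k=2$, the theorem also determines exactly when both types cycle almost surely, and exactly when learning is complete from every initial belief.

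The theorem assumes that the average drifts have well-defined, nonzero signs. This is not obviously a mild assumption, because the cycling belief might have many stationary distributions that give averages of both signs. Theorem 5 shows that the assumption holds on an open set of environments, and that this set is dense among environments with continuous signals.

I also give a convergence criterion for any $k$ under BH's assumptions alone. Beliefs converge almost surely if a finite graph on the certain beliefs has no cycle (Theorem 2). Unlike BH's convergence lemma, this needs no accessibility hypothesis. It is the best possible condition on the signs of the drifts, among reduced-form processes in which types do not update proportionally and some may start certain (Theorem 3).

Two applications show why these new conditions are needed. In the first, two environments coincide at every certain belief, yet the same type almost surely learns the true state in one and the false state in the other. The second is a three-type counterexample to the extension of BH's theorem asserted in their footnote 24.

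**Related Literature.** The framework, the results on agreement, and the separability condition are due to BH, who build on Smith and Sørensen (2000) and Bohren (2016). The accessibility criterion for disagreement is implicit in their appendix. Esponda, Pouzo, and Yamamoto (2021) and Frick, Iijima, and Ishii (2023) study convergence with richer state spaces. Dai, Chen, and Qian (2026) study stationary posteriors for a single misspecified agent who uses Thompson sampling.

Averaging a drift over a boundary process is an established idea. It underlies the induced chains of Fayolle, Malyshev, and Menshikov (1995) and the invasion rates of Hening and Nguyen (2018). The closest result to my Theorem 1 is Theorem 4.2 of Benaïm and Schreiber (2019), a sufficient condition for extinction in continuous ecological systems. I use a dual formulation, familiar from average-reward dynamic programming, which allows the discontinuities caused by discrete signals. Continuity alone does not give place-dependent random iterations a unique stationary distribution (Stenflo 2001), which is why Theorem 5 needs a construction.

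My graph adapts the transition diagrams of Glass and Pasternack (1978). Hofbauer and Schreiber (2022) use acyclic graphs to study deterministic coexistence. The cycles of growing amplitude in my examples resemble those of May and Leonard (1975).

Section 2 recalls the model, Section 3 states the results, Section 4 gives the applications, and Section 5 concludes. All proofs are in the appendices.

## 2 The Framework

**States, Signals and Actions.** The state is $L$ or $R$. Agents act in sequence. Each observes all earlier actions and a private signal, and then chooses from a finite set $\mathcal A$. Signals are conditionally i.i.d., with mutually absolutely continuous distributions $F^L,F^R$ on a support $\mathcal S\subseteq[0,1]$. They are labeled by the true posterior that they induce from a uniform prior.

**Types.** Each agent's type is drawn independently from a distribution $\pi$ on a finite set. Type $j$ has a payoff function, a subjective type distribution $\hat\pi_j$, and mutually absolutely continuous subjective signal distributions $\hat F_j^L,\hat F_j^R$ with support $\mathcal S$. No signal is read as conclusive: $z_j\equiv\log d\hat F_j^R/d\hat F_j^L$ is finite almost surely under every signal distribution.

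Types $1,\dots,k$ are *social* and learn from both the history and their signals. *Autarkic* types use only their signals, and *noise* types use nothing. Each type has at least two undominated actions. I maintain BH's four assumptions throughout.

**Assumption 1.** Each $z_j$ is strictly increasing, except that it is zero for noise types.

**Assumption 2.** Actions can be ordered $a_1\prec\dots\prec a_M$ so that, whenever $a\succ a'$, each type either strictly prefers $a$ in state $R$ or finds $a$ dominated.

**Assumption 3.** Each of $a_1$ and $a_M$ is played with positive probability by an autarkic type with a positive share, and each social type believes this.

**Assumption 4.** Each social type believes that every action is played with positive probability by autarkic or noise types.

As in BH, a type's choice is then a nondecreasing step function of her posterior log odds, with ties broken downward. Signals are *continuous* if $\mathcal S$ is an interval and all true and subjective signal distributions are atomless.

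## 3 Asymptotic Learning

Let the realized state be $L$. The other case is symmetric.

### 3.1 Belief Updating

A belief is a vector $x\in[-\infty,\infty]^k$, where $x_i$ is social type $i$'s log odds of $R$ given the history. Let $S_j(a,x)$ be the set of signals after which type $j$ chooses $a$. It depends only on $x_j$, and it is constant for non-social types. The true and perceived action probabilities are

$$\psi(a|x)=\sum_j\pi(j)F^L(S_j(a,x)),\qquad \hat\psi_i(a|\omega,x)=\sum_j\hat\pi_i(j)\hat F_i^\omega(S_j(a,x)).$$

Type $i$'s update is $g_i(a,x)=\log[\hat\psi_i(a|R,x)/\hat\psi_i(a|L,x)]$. Beliefs follow the Markov chain

$$X_{t+1}=X_t+g(\tilde a_t,X_t),\qquad \tilde a_t\sim\psi(\cdot|X_t),\tag{1}$$

with drift $\gamma(x)=\sum_a\psi(a|x)g(a,x)$. The initial belief $X_0$ lies in $\mathbb R^k$ unless stated otherwise.

**Lemma 1.** *There are constants $B,c>0$ such that:*

- *(P1) $\|g\|\le B$.*
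- *(P2) At every belief, $a_1$ and $a_M$ have probability at least $c$, and $g_i(a_1,x)\le-c$ and $g_i(a_M,x)\ge c$ for all $i$.*
- *(P3) As $x_j\to\pm\infty$, $\psi$ and $g$ converge to their values at $x_j=\pm\infty$, uniformly in the other coordinates.*

*With continuous signals, $\psi$ and $g$ are continuous.*

A *reduced-form process* is any chain (1), with Borel $\psi$ and $g$, that satisfies (P1)–(P3). Theorems 1 and 2 hold for all such processes.

### 3.2 Learning Outcomes

Identify each certain belief with a *vertex* $v\in\{-1,1\}^k$. The types whose drift opposes their view at $v$ are

$$U(v)=\{i:v_i\gamma_i(v)<0\}.$$

Like BH, I assume throughout that the process is *identified at certainty*: $\gamma_i(v)\ne0$ for all $i$ and $v$. Their set of locally stable beliefs is $\Lambda=\{v:U(v)=\emptyset\}$.

Almost surely, each type's belief tends to $-\infty$, tends to $+\infty$, or *cycles*, meaning that it has both as limit points (Lemma 3). An *outcome* $\Phi$ specifies a nonempty set $I$ of convergent types, their signs $(v_i)_{i\in I}$, and the remaining set $J$ of cycling types. I identify $\Phi$ with the face

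$$\{x: v_ix_i=\infty\text{ for }i\in I,\ x_J\in\mathbb R^J\}.$$

Vertices correspond to correct learning ($v=-\mathbf 1$), incorrect learning ($v=\mathbf 1$), and entrenched disagreement (any other $v$). Outcomes with $J\neq\emptyset$ are *mixed*, and those with $|J|=1$ are *edges*. Learning is *fully cyclical* if every type cycles, and *complete* if it is almost surely correct.

An outcome is *accessible from $x$* if it contains a limit of beliefs that can be reached from $x$ by finite action sequences of positive probability.

### 3.3 Stability of Learning Outcomes

**Mixed Learning.** Fix an outcome and hold the types in $I$ at certainty. Then $y=x_J$ is a Markov chain. Suppressing the fixed coordinates, define

$$Qh(y)=\sum_a\psi(a|y)\,[h(y+g_J(a,y))-h(y)],\qquad f_i(y)=v_i\gamma_i(y)\quad(i\in I).$$

The outcome is *confining* if there is a Lipschitz $V$ with $V(y)\ge\|y\|$ and $QV\le-1$ outside a bounded set. Type $i$'s lower and upper *average drifts* are

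$$\underline r_i=\sup_h\,\inf_y\,(f_i+Qh),\qquad \overline r_i=\inf_h\,\sup_y\,(f_i+Qh),\tag{2}$$

where $h$ ranges over Lipschitz functions on $\mathbb R^J$.

**Definition 1 (Stability).** An outcome is *stable* if it is confining and $\underline r_i>0$ for all $i\in I$.

Every vertex is confining, with $\underline r_i=\overline r_i=v_i\gamma_i(v)$. The stable vertices are therefore those in $\Lambda$.

**Theorem 1 (Stable Outcomes).** *Let $\Phi$ be confining. Then $\underline r_i\le\overline r_i$ for all $i\in I$, and:*

1. *Almost surely when $\Phi$ occurs, every limit point of $|X_{i,t}|/t$ lies in $[\underline r_i,\overline r_i]$. Hence $\Phi$ has probability zero if some $\overline r_i<0$.*
2. *If $\Phi$ is stable, its probability from $x$ tends to one as $\min_{i\in I}v_ix_i\to\infty$, uniformly for bounded $x_J$. This probability is positive if and only if $\Phi$ is accessible from $x$.*

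For an edge, these objects take a simple form.

**Lemma 2 (Edges).** *Consider an edge with cycling type $j$.*

1. *It is confining if and only if $j\in U(v)$ at both endpoints $v$.*
2. *If it is confining and signals are continuous, then $\underline r_i$ and $\overline r_i$ are the minimum and maximum of $\int f_i\,d\mu$ over the stationary distributions $\mu$ of $y$ on $\mathbb R$.*
3. *Suppose that it is confining, $g$ is constant along it, and $j$ has two undominated actions. Let $\gamma^\pm$ be the drifts at $y=\pm\infty$. Then*
$$\underline r_i=\overline r_i=v_i\,\frac{\gamma_j^-\gamma_i^+-\gamma_j^+\gamma_i^-}{\gamma_j^--\gamma_j^+}.$$

By part 1, when $k=2$ the confining edges are exactly BH's set $\Lambda_M$, the mixed outcomes that they leave undecided.

**Cycles.** Types $i,j\in U(v)$ are *twins at $v$* if $g_i(\cdot,v)$ and $g_j(\cdot,v)$ are proportional on the support of $\psi(\cdot|v)$. Write $v^J$ for $v$ with the signs in $J$ reversed.

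**Definition 2 (Switching Graph).** The *switching graph* has an arrow $v\to v^J$ for each nonempty set $J\subseteq U(v)$ of mutual twins at $v$, including each singleton.

**Theorem 2 (Convergence).** *Almost surely, either beliefs converge to a vertex in $\Lambda$, or their limit points include all the vertices of a directed cycle of the switching graph. In particular:*

1. *If the graph is acyclic, beliefs converge almost surely. If also $\Lambda=\{-\mathbf 1\}$, learning is complete.*
2. *A mixed outcome has probability zero unless its closure contains a cycle.*

The intuition is that random variation in actions lets one doubting type change her mind before the others, unless they are her twins.

Call a process *twin-free* if no two distinct types are twins at any vertex. Its graph depends only on the *sign pattern* $v\mapsto U(v)$. For example, a twin-free process with $k=2$ converges whenever $\Lambda\ne\emptyset$ and $\Lambda_M=\emptyset$. BH's Lemma 7 also requires $\Lambda$ to contain an agreement outcome or a maximally accessible one.

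**Theorem 3 (Sharpness).** *Fix $k$ and a sign pattern. Every twin-free reduced-form process with this pattern converges almost surely from every $X_0\in[-\infty,\infty]^k$ if and only if the graph with arrows $v\to v^{\{i\}}$, $i\in U(v)$, is acyclic.*

### 3.4 Learning Characterization

**Definition 3 (Full Identification).** An environment that is identified at certainty is *fully identified* if $0\notin[\underline r_i,\overline r_i]$ for every confining edge and every $i\in I$.

For $k=2$, this adds nothing to BH's assumptions when $\Lambda_M=\emptyset$.

When $k=2$, call a disagreement vertex $v$ *separable* if, at one of the vertices $\pm\mathbf 1$, some finite list of positive-probability actions has a total update with the strict signs of $v$. BH's maximal accessibility implies this, by the proof of their Theorem 3.

**Theorem 4 (Learning Characterization).** *Consider a fully identified environment that satisfies Assumptions 1 to 4, with initial belief $x\in\mathbb R^k$. For any $k$:*

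1. **Agreement.** *Correct learning has positive probability if and only if it is stable. The same holds for incorrect learning.*
2. **Entrenched Disagreement.** *A disagreement outcome has positive probability if and only if it is stable and accessible from $x$.*
3. **Mixed Learning.** *A mixed outcome with one cycling type has positive probability if and only if it is stable and accessible from $x$.*

*When $k=2$, in addition:*

4. **Cyclical Learning.**
   - *(a) Learning is almost surely fully cyclical if and only if no stable outcome is accessible from $x$.*
   - *(b) Fully cyclical learning has probability zero if some stable outcome is an agreement vertex, a separable vertex, or an edge with a separable endpoint.*
   - *(c) With continuous signals, it has probability zero from every initial belief if and only if, from every initial belief, some stable outcome is accessible.*
5. **Complete Learning.** *Learning is complete from every initial belief if and only if correct learning is the only stable outcome.*

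Parts 1 and 2 are essentially BH's. Part 3 answers their open question for fully identified environments, and it covers every mixed outcome when $k=2$. Parts 4(a), 4(c) and 5 replace their sufficient conditions by equivalences. Part 4(b) extends their condition to stable edges. It also supplies a proof when $\Lambda_M\neq\emptyset$, a case that their Lemma 7 excludes.

### 3.5 Robustness of Learning

Fix $\mathcal A$ and $k$. Measure the distance between two environments by $\sup_{a,x}(|\psi-\psi'|+\|g-g'\|)$.

**Theorem 5 (Genericity).** *Among environments that satisfy Assumptions 1 to 4, the fully identified ones form an open set, on which the stable vertices and edges are locally constant. Every environment with continuous signals, whether or not it is identified at certainty, is a limit of fully identified environments with continuous signals.*

The proof changes how the cycling type reads a rare set of signals, so that one action sends a whole interval of her beliefs to a single point. This forces her stationary distribution to be unique.

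### 3.6 Discussion

The results have four limitations.

- Accessibility is an exact condition, but it is not a finite calculation at certain beliefs.
- For mixed outcomes with several cycling types, Theorems 1 and 2 give sufficient conditions and necessary conditions that need not meet.
- Density is proved only for continuous signals.
- The nonconvergent processes in Theorem 3 are in reduced form, and the types that do not take part in the cycle start certain.

## 4 Applications

Both applications use a binary signal that all social and autarkic types read correctly. Social types are naive: each believes that all other agents are autarkic, but they disagree about those agents' preferences. Assumptions 1 to 4 and identification at certainty hold in each environment.

### 4.1 Incorrect Learning Sustained by Hesitation

**Proposition 1.** *There are two environments with $k=2$ in which $\psi$, $\hat\psi_1$ and $\hat\psi_2$ coincide at all certain beliefs, $\gamma_1<0$ at all four of these beliefs, and type 2 almost surely cycles. Type 1 almost surely learns the true state in the first environment and the false state in the second.*

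In the second environment, type 2 takes a hedging action when she is unsure, and type 1 reads this action as evidence for $R$. No certain type ever hedges. It follows that no test based only on certain beliefs can decide which mixed outcome occurs.

### 4.2 Cyclical Learning with Three Types

**Proposition 2.** *There is an environment with $k=3$ and $\Lambda=\{-\mathbf 1\}$ in which, from every initial belief, mixed learning has probability zero and fully cyclical learning has positive probability.*

BH's Theorem 4(4) rules out cyclical learning when $\Lambda$ contains an agreement outcome, and their footnote 24 asserts the same statement for $k>2$. Proposition 2 refutes that extension, even when mixed learning is absent. Beliefs do leave each unstable vertex. But they circulate among these vertices with growing conviction, so they need never approach the stable one.

## 5 Conclusion

In fully identified environments, average drifts and accessibility decide every outcome with at most one cycling type. With two types, they also decide almost sure cycling and complete learning. With more types, a stable agreement outcome no longer prevents all types from cycling, whereas an acyclic switching graph does. An exact condition for outcomes with several cycling types remains open.

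## A Proofs from Section 3

Let $\Omega$ be the set of limit points of $(X_t)$ in $[-\infty,\infty]^k$. It is nonempty and closed. Given a sign $v_i$, call $v_ix_i$ the *depth* of type $i$. The drift of a function of $X_t$ is its conditional expected increment.

### A.1 Preliminaries

**Proof of Lemma 1.** Assumption 4 bounds each $\hat\psi_i$ away from zero, which gives (P1). Property (P2) follows from Assumption 3 and BH's Lemma 2, which states that $\sup_xg_i(a_1,x)<0<\inf_xg_i(a_M,x)$.

Each summand of $\psi$ and $\hat\psi_i$ depends on at most one coordinate $x_j$. Since $z_j$ is finite, dominated convergence gives continuity at $x_j=\pm\infty$, and (P3) follows. With continuous signals, $z_j$ has an atomless law under every signal distribution, so the summands are continuous everywhere. □

I use three facts repeatedly.

**(F1)** Let $Z$ be Lipschitz, and let $M_t$ be $Z(X_t)-Z(X_0)$ minus the accumulated drift. Then $M_t/t\to0$ almost surely. For each $\delta>0$, the probability that $|M_t|\le H+\delta t$ for all $t$ tends to one as $H\to\infty$, uniformly in $X_0$. Both claims follow from the Azuma–Hoeffding inequality and a union bound.

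**(F2)** Suppose that a shift-invariant event has probability at least $\delta>0$ from every point of a set $A$. Then it occurs almost surely on the paths that visit $A$ infinitely often. Likewise, if a set $A'$ is hit with probability at least $\delta$ from every point of $A$, those paths almost surely visit $A'$ infinitely often. Both claims follow from Lévy's zero–one law.

**(F3)** Fix an outcome and a Lipschitz $h$. As the depths in $I$ grow, the drifts of $h(x_J)$ and $v_ix_i$ converge to $Qh(x_J)$ and $f_i(x_J)$, uniformly in $x_J$. This follows from (P1) and (P3).

**Lemma 3.** *Almost surely, for every point of $\Omega$, the two vertices obtained by sending all its finite coordinates to $+\infty$, or all to $-\infty$, lie in $\Omega$. Hence each type's belief tends to $\pm\infty$ or cycles.*

*Proof.* Fix a face, possibly $\mathbb R^k$, and integers $K$ and $D$. Let $n=\lceil(D+K)/c\rceil$. Start with $\|x_J\|\le K$ and with depths at least $D+Bn$ in $I$. Then $n$ plays of $a_M$ have probability at least $c^n$. They leave $x_j\ge D$ on $J$ and depths at least $D$ on $I$. Apply (F2) to these countably many choices, and argue symmetrically with $a_1$.

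For the last claim, a coordinate with bounded increments that does not tend to $\pm\infty$ has a finite limit point. □

### A.2 Stability

**Proof of Theorem 1.**

*Step 1: normalizing $h$.* For each $\varepsilon>0$ there is a Lipschitz $w\ge\|y\|$ with $Qw\le\varepsilon$. To see this, let $w=\varphi(V)$, where $\varphi(s)=\sqrt{s^2+K^2}$. For $s\ge 0$ we have $0\le\varphi'(s)\le\min\{1,s/K\}$ and $\varphi''\le1/K$. Hence $Qw\le\varphi'(V)QV+O(1/K)$. The first term is nonpositive outside a bounded set and is $O(1/K)$ on it. So a large $K$ suffices.

Replacing $h$ by $h-h(0)\mp\mathrm{Lip}(h)\,w$, we may restrict the supremum in (2) to $h\le0$ and the infimum to $h\ge0$. If $\underline r_i>\overline r_i$, there would be $h\le0\le h'$ with $\sup Q(h'-h)<0$. This is impossible, because a nonnegative function cannot have uniformly negative drift.

*Step 2: rates and necessity.* Let $E$ be the event that all depths in $I$ tend to infinity, and write $y_t=X_{J,t}$. On $E$, (F1) and (F3) give $\limsup w(y_t)/t\le\varepsilon$. Since $\varepsilon$ is arbitrary, $y_t/t\to0$. Thus $h(y_t)/t\to0$ for every Lipschitz $h$.

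Now apply (F1) and (F3) to $v_ix_i+h(y)$. On $E$, every limit point of $v_iX_{i,t}/t$ lies between $\inf(f_i+Qh)$ and $\sup(f_i+Qh)$. Countably many choices of $h$ give part 1.

On $E$, $y_t$ also visits a bounded set infinitely often, since otherwise $V(y_t)\to-\infty$. So $\Omega$ meets $\Phi$, and every type in $J$ cycles by Lemma 3. Therefore $E$ coincides almost surely with the occurrence of $\Phi$, and it can have positive probability only if $\Phi$ is accessible.

*Step 3: sufficiency.* Let $\Phi$ be stable. By Step 1 and (F3), there are $h_i\le0$, $\delta>0$ and $D_0$ such that each $Z_i=v_ix_i+h_i(y)$ has drift at least $2\delta$ while all depths in $I$ are at least $D_0$.

Suppose that $Z_i(X_0)\ge D_0+H$ for all $i\in I$. On the events in (F1), induction on $t$ gives

$$v_iX_{i,t}\ge Z_i(X_t)\ge D_0+\delta t\quad\text{for all }t\text{ and }i\in I.$$

Letting $H\to\infty$ proves the first claim of part 2. If $\Phi$ is accessible, such starting points are reached with positive probability. □

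Combining part 2 with (F2) gives the following fact.

**(F4)** Almost surely, if $\Omega$ meets a stable outcome, then that outcome occurs.

**Proof of Lemma 2.** *Part 1.* If the drift points inward at both endpoints, take $V=C|y|$ with $C$ large. If it points outward at one endpoint, $y$ escapes there with positive probability by (F1). This is incompatible with the returns that $V$ would force.

*Part 2.* If $\mu$ is stationary, then $\int Qh\,d\mu=0$ for bounded $h$. Truncation and dominated convergence extend this to Lipschitz $h$. Hence $\int f_i\,d\mu\le\overline r_i$.

Let $\mathcal H$ be the space of Lipschitz functions that are affine near each of $\pm\infty$. For $h\in\mathcal H$, the function $f_i+Qh$ extends continuously to $[-\infty,\infty]$. By Fan (1953), max and inf can be exchanged for a function on the product of a compact convex set and a convex set, if it is affine in each argument and continuous in the first. Thus

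$$\overline r_i\le\inf_{h\in\mathcal H}\max_y(f_i+Qh)=\max_{\mu\in\Delta([-\infty,\infty])}\ \inf_{h\in\mathcal H}\int(f_i+Qh)\,d\mu .$$

Since $\overline r_i\ge\underline r_i\ge-B$, a maximizer $\mu$ satisfies $\int Qh\,d\mu=0$ for all $h\in\mathcal H$. Taking $h=(y-n)^+$ and letting $n\to\infty$ gives $\mu(\{\infty\})\gamma_j(\infty)=0$. So $\mu$ has no mass at $\infty$, and similarly none at $-\infty$. Compactly supported $h$ show that $\mu$ is stationary. Hence $\int f_i\,d\mu=\overline r_i$. The claim for $\underline r_i$ is symmetric.

*Part 3.* Here $\gamma(y)=(1-q(y))\gamma^-+q(y)\gamma^+$, where $q(y)$ is the probability that $j$ takes her higher action. For $h(y)=\kappa y$ we have $f_i+Qh=v_i\gamma_i+\kappa\gamma_j$. Choose $\kappa$ to make this independent of $q$, and evaluate it at the $q$ for which $\gamma_j=0$. □

### A.3 Convergence

**Lemma 4.** *Almost surely, if a vertex $v\notin\Lambda$ lies in $\Omega$, then there is an arrow $v\to v^J$ such that $\Omega$ contains both $v^J$ and a point that is finite on $J$ and agrees with $v$ elsewhere.*

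*Proof.* Write $U=U(v)$. A *word* is a finite sequence of actions that have positive probability at $v$. For a word $\alpha$, let $u_i(\alpha)=-v_i\sum_{a\in\alpha}g_i(a,v)$. This is linear in the vector of action counts.

*Step 1: choosing words.* The positive count vectors with $u_i>0$ for all $i\in U$ form an open cone, which contains $\psi(\cdot|v)$. If $i,j\in U$ are not twins, each equation $u_i=\rho u_j$ defines a proper subspace. We can therefore pick $k^2$ words in the cone, one at a time, so that for each non-twin pair the $k^2$ ratios $u_i/u_j$ are distinct. Choose $q>1$ so that, for each such pair, these ratios differ by factors greater than $q^6$.

By (P3), there are $D_0$ and $\delta>0$ with the following properties at beliefs where all depths are at least $D_0$:

- Depths have drift at most $-2\delta$ in $U$ and at least $2\delta$ outside $U$.
- Each chosen word has probability at least $\delta$. It lowers the depth of each $i\in U$ by an amount in $[u_i/q,\,qu_i]$.

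Let $C$ bound the displacement during any chosen word, and write $e_i=v_ix_i-D_0$.

*Step 2: separating the types.* Fix a large $D$. Let $N=q(D+B)/\underline u+1$, where $\underline u$ is the smallest $u_i$ over $i\in U$ and the chosen words. Define

$$A_D=\{x:\ \min_{i\in U}e_i\in[D,D+B],\ \ e_l\ge D+CN\text{ for }l\notin U\}.$$

Take $x\in A_D$ and put $T_i=e_i/u_i(\alpha)$. For each non-twin pair, at most one chosen word gives $T_i/T_j\in[q^{-3},q^3]$. There are fewer than $k^2$ pairs, so some word avoids this interval for all of them.

Repeat that word until a repetition ends with $e_i<0$ for some $i\in U$. This takes $n\le N$ repetitions and has probability at least $\delta^N$. Moreover, $n>T_i/q$, and $n-1\le qT_j$ for every $j\in U$.

For large $D$, these inequalities imply $T_j>T_i/q^3$. If $j$ is not a twin of $i$, the choice of word then forces $T_j>q^3T_i$. The final value of $e_j$ is therefore at least

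$$u_j(T_j-qn)\ge u_j\big((q^3-q^2)T_i-q\big),$$

which tends to infinity with $D$, uniformly on $A_D$. So the final belief has $e_i\in[-C,0]$, has $e_l\ge-C$ for all $l$, and has $e_l\ge m(D)$ for every $l$ outside the twin class of $i$, where $m(D)\to\infty$.

*Step 3: taking limits.* From any belief with sufficiently large depths, $A_D$ is hit with probability at least $1/2$. Indeed, on the events in (F1), the depths in $U$ fall linearly until the smallest $e_i$ first enters $[D,D+B]$. Until then, the other depths fall by at most $H$.

Suppose that $v\in\Omega$. By (F2), for every large integer $D$, the process visits the set of final beliefs described in Step 2 infinitely often. Take limit points, and let $D\to\infty$ along a subsequence with a fixed $i$. This gives a point of $\Omega$ that is finite on a nonempty set $J$ of twins of $i$ and agrees with $v$ elsewhere.

By (P2), twins have a positive constant of proportionality. Their drifts thus have the same sign, and so their signs in $v$ agree. Lemma 3 now gives $v^J\in\Omega$. □

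**Proof of Theorem 2.** By Lemma 3, $\Omega$ contains a vertex. If it contains one in $\Lambda$, beliefs converge there by (F4). Otherwise, Lemma 4 gives each vertex of $\Omega$ a successor in $\Omega$, so $\Omega$ contains a cycle. Part 1 follows at once. Part 2 holds because $\Omega$ lies in the closure of the outcome that occurs. □

**Proof of Theorem 3.** If the graph is acyclic, apply Theorem 2 to the types with finite initial beliefs. Their graph is a subgraph of the original one.

Conversely, suppose that there is a cycle. Use two equally likely actions with updates $b(x)\mp\zeta$, where $b$ is a bounded drift field and each $\zeta_i>\sup\|b\|+1$. Start from $b(x)=\gamma(\operatorname{sgn}x)$, where $\operatorname{sgn}0=-1$ and the vectors $\gamma(v)$ have the prescribed signs. A generic $\zeta$ makes the ratios $\gamma_i(v)/\zeta_i$ distinct at each vertex, so the process is twin-free.

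If there is a cycle of length two, start on that edge. The one uncertain type has no stable vertex, and so she cycles.

Otherwise, take a simple cycle $(v^n)_{n\in\mathbb Z}$ of period $m$. Let $i_n$ be the type that switches between $v^n$ and $v^{n+1}$. Start the types that never switch at certainty, and omit their coordinates from now on.

*Step 1: a spiral.* Let $l<n$ be consecutive switching indices of type $i$, and write $u_s=v_i^s\gamma_i(v^s)$ for $l<s\le n$. The pattern requires $u_n<0$. It also requires $u_{l+1}>0$, because there is no cycle of length two. Set $u_{l+1}=1$ and give the intermediate $u_s$ small magnitudes. Choose $u_n$ so that $\sum_{s=l+1}^n2^su_s=0$. All shorter nonempty partial sums are then positive, and these choices are consistent with periodicity.

Define $p^n=\sum_{s<n}2^s\gamma(v^s)$. Then $p^{n+m}=2^mp^n$. Coordinate $i_{n-1}$ of $p^n$ is zero, while the others have the signs of $v^n$ and are of order $2^n$.

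*Step 2: a vanishing correction.* Let $\xi_n(x)$ be the orthogonal displacement of $x$ from the line through $p^n$ and $p^{n+1}$. Define the tube

$$\mathcal T_n=\{x:\operatorname{sgn}x=v^n,\ \|\xi_n(x)\|\le2^{0.7n}\}.$$

Each tube is bounded, because the line leaves the orthant in both directions. The line misses the origin, because $p^n\neq0$ and $p^n_{i_{n-1}}=0\ne\gamma_{i_{n-1}}(v^n)$. By scaling, the tubes with $n\ge n_0$ are disjoint when $n_0$ is large. On each of them, set

$$b(x)=\gamma(v^n)-2^{-0.8n}\xi_n(x).$$

The correction has size at most $2^{-0.1n}$ and so vanishes at infinity. Hence (P1)–(P3) hold, and the vertex drifts are unchanged.

*Step 3: following the spiral.* Start at $p^{n_0}$. Let $M_t$ be the sum of the first $t$ noise terms $\pm\zeta$. For large $n_0$, the event that $\|M_t\|\le(2^{n_0}+t)^{0.55}$ for all $t$ has positive probability. I claim that on this event, for every $n\ge n_0$, the process comes within $2^{0.6n}$ of $p^n$ by time $2^{n+1}$.

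Assume this for $n$. The constants below do not depend on $n$ or $n_0$, and the accumulated noise up to time $2^{n+2}$ is $O(2^{0.55n})$.

Near $p^n$ the process lies in orthant $v^{n-1}$ or $v^n$. In both, coordinate $i_{n-1}$ drifts toward its sign in $v^n$, at a rate bounded away from zero. After $O(2^{0.6n})$ further periods, say at time $s$, that coordinate has depth at least $2^{0.6n}$, and $X_s=p^n+O(2^{0.6n})\in\mathcal T_n$.

Inside the tube, $\xi_n$ is multiplied by $1-2^{-0.8n}$ each period, apart from noise. The projection on the line advances by $\gamma(v^n)$, apart from noise. Until the process exits, summation by parts gives

$$\xi_n(X_t)=(1-2^{-0.8n})^{t-s}\xi_n(X_s)+O(2^{0.55n}),\qquad X_t=p^n+(t-s)\gamma(v^n)+O(2^{0.6n}).$$

Coordinate $i_{n-1}$ keeps its sign, because it drifts outward from a depth that exceeds the noise. So the exit occurs through coordinate $i_n$, when $t-s=2^n+O(2^{0.6n})$, and hence before time $2^{n+2}$.

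At the exit, $\xi_n=O(2^{0.55n})$ and coordinate $i_n$ is $O(1)$. The distance to $p^{n+1}$ is therefore $O(2^{0.55n})$, which is at most $2^{0.6(n+1)}$. This proves the claim, and beliefs do not converge on this event. □

### A.4 Learning Characterization

**Lemma 5.** *Let $k=2$. Almost surely, if $\Omega$ meets a confining edge with $\overline r_i<0$, then $\Omega$ meets $\mathbb R^2$.*

*Proof.* By (F3) and Step 1 of the proof of Theorem 1, there are a Lipschitz $h\ge0$, a $\delta>0$ and a $D_0>B$ with the following properties while $v_ix_i\ge D_0$:

- $Z=v_ix_i+h(y)$ has drift at most $-\delta$.
- $|y|$ has drift at most $-\delta$ when $|y|\ge D_0$.

Start with $v_ix_i\ge D_0$ and $|y|\le K$. Let $\sigma$ be the first time that the depth falls below $D_0$. Since $Z\ge0$ through time $\sigma$, this time is almost surely finite.

Choose $\varepsilon>0$ so small that $\varepsilon\,\mathrm{Lip}(h)\le1/2$ and $Y=|y|-\varepsilon Z$ has drift at most $-\delta/2$ when $|y|\ge D_0$. Increments are bounded, so for small $\theta>0$ the function $e^{\theta Y}$ has nonpositive drift when $|y|\ge D_0$. When $|y|<D_0$, its drift is at most $Ce^{-\theta\varepsilon Z}$ for a constant $C$.

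By convexity, $e^{-\theta\varepsilon Z}$ has drift at least $\theta\varepsilon\delta e^{-\theta\varepsilon Z}$. With $C'=C/(\theta\varepsilon\delta)$, the process

$$e^{\theta Y}+C'(1-e^{-\theta\varepsilon Z}),$$

stopped at $\sigma$, is therefore a nonnegative supermartingale. Hence $\mathbb E\,e^{\theta Y_\sigma}\le e^{\theta K}+C'$.

Also $Y_\sigma\ge|y_\sigma|/2-\varepsilon(D_0+h(0))$. By Markov's inequality, $X_\sigma$ lies with probability at least $1/2$ in a bounded set that depends only on $K$. Apply (F2). □

**Proof of Theorem 4.** Under full identification, every vertex and confining edge is either stable or has some $\overline r_i<0$. Theorem 1 decides both cases. An edge that is not confining has no cycle in its closure by Lemma 2, so it has probability zero by Theorem 2. Agreement vertices are always accessible by (P2). This proves parts 1 to 3. For $k=2$, vertices and edges are the only outcomes, which gives part 4(a).

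*Returns to a bounded set.* Let $k=2$ and suppose that a stable outcome exists. I claim that, almost surely, either a stable outcome occurs or $\Omega$ meets $\mathbb R^2$.

Suppose that neither happens. By (F4) and Lemma 5, $\Omega$ misses $\Lambda$ and every confining edge. Lemmas 3 and 4 then give an infinite directed path of single switches along edges that are not confining. The path cannot reverse, because an edge with arrows in both directions is confining. So it goes around the square. But then no vertex is stable and no edge is confining, a contradiction.

Let $\phi(x)$ be the probability of a stable outcome from $x$. By the claim and (F2), $\phi\equiv1$ whenever $\phi$ is bounded away from zero on each bounded set.

*Part 4(b).* For a stable agreement vertex, a run of $a_1$ or $a_M$ and Theorem 1 give this bound.

For the other cases, suppose by symmetry that $(-1,1)$ is separable by a word $\alpha$ at $-\mathbf 1$. By (P3), there are $D_0$ and $\delta>0$ such that, when both coordinates are at most $-D_0$, the word has probability at least $\delta$, lowers $x_1$, and raises $x_2$ by at least $\delta$. Given $D$, let $n=\lceil(D+D_0)/c\rceil$ and proceed as follows.

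1. Play $a_1$ until both coordinates are below $-D-D_0-Bn$.
2. Repeat $\alpha$ until $x_2>-D_0$.
3. Play $a_M$ exactly $n$ times.

Now $x_1\le-D$ and $x_2\ge D$. To approach an adjacent edge, continue with $a_1$ until $x_2\le0$, or with $a_M$ until $x_1\ge0$. The total number of steps is bounded on bounded sets of initial beliefs. For large $D$, Theorem 1 gives the bound on $\phi$.

*Part 4(c).* Necessity follows from part 4(a). For sufficiency, Theorem 1 shows that from each $x$ some finite action sequence leads, with positive probability, into an open set where $\phi\ge1/2$. By continuity, the same sequence works on a neighborhood of $x$, with probability bounded away from zero. Compactness gives the bound on $\phi$.

*Part 5.* Sufficiency follows from parts 1 to 3 and 4(b). For necessity, correct learning must be stable by part 1. Any other stable outcome would occur with positive probability from some initial belief, by Theorem 1. □

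### A.5 Robustness

**Proof of Theorem 5.** *Openness.* Small perturbations preserve the signs of the vertex drifts, and hence the set of confining edges. For a fixed Lipschitz $h$, they change $f_i+Qh$ by a uniformly small amount. So each of the inequalities $\underline r_i>0$ and $\overline r_i<0$ persists.

*Density.* To *tilt* type $i$ is to mix $\hat\pi_i$ with a small weight on a new noise type that plays $a_1$ and has true share zero. As this weight grows, $g_i(a_1,x)$ increases strictly and continuously at every $x$. The other updates and $\psi$ do not change. So $\gamma_i$ increases strictly everywhere, and arbitrarily small tilts give identification at certainty.

By the openness argument, we may treat the confining edges one at a time. Fix one, with cycling type $j$. It suffices to make its stationary distribution $\mu$ unique. Indeed, Lemma 2 then gives $\underline r_i=\overline r_i=\int f_i\,d\mu$, and tilting each $i\neq j$ makes this number nonzero without changing $\mu$.

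*Step 1: irrational steps.* Perturb so that $\pi(j)>0$ and $\eta\equiv\hat\pi_j(j)>0$. Then tilt $j$ so that her updates after $a_1$ and $a_M$ at the endpoint $y=-\infty$, written $-c_1$ and $c_M$, have an irrational ratio.

Let $a$ be her lowest undominated action, which she takes when her posterior log odds are at most some $\tau$. Let $A^\omega$ be $\hat\psi_j(a|\omega,\cdot)$ at this endpoint. On the edge, at $y=\tau-z$,

$$\hat\psi_j(a|\omega,y)=A^\omega-\eta\,\hat F_j^\omega(z_j>z).\tag{3}$$

*Step 2: rereading rare signals.* Choose $s^*$ near the top of $\mathcal S$, so that $T=\{s>s^*\}$ has small probability under every signal distribution and each non-social type takes a single action on almost all of $T$. Write $m^\omega=\hat F_j^\omega(T)$.

I keep $\hat F_j^L$, change $z_j$ on $T$, and set $d\hat F_j^R=e^{z_j}d\hat F_j^L$. By a quantile transformation, the law of $z_j$ under $\hat F_j^L$ restricted to $T$ can be given any positive density $\nu$ on an interval $(z_j(s^*),z^*)$ that satisfies

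$$\int\nu(z)\,dz=m^L,\qquad \int e^z\nu(z)\,dz=m^R.\tag{4}$$

This preserves Assumptions 1 to 4, continuity of signals, and all action probabilities at vertices. It changes the other action probabilities by at most the largest probability of $T$. The perturbation is therefore small.

Choose $z^*>\max\{\log(m^R/m^L),\log(A^R/A^L)\}$, and define $\beta>0$ by $\beta/(1+\beta)=e^{-z^*}A^R/A^L$. On $(z^*-\varepsilon,z^*)$, set

$$\nu(z)=\eta^{-1}A^L\beta\, e^{\beta(z-z^*)}.$$

We have $e^{z_j(s^*)}<m^R/m^L<e^{z^*}$. So for small $\varepsilon<c_M$, this density extends to a positive one that satisfies (4).

For $z\in(z^*-\varepsilon,z^*)$, equation (3) now gives

$$\hat\psi_j(a|L,y)=A^Le^{\beta(z-z^*)},\qquad \hat\psi_j(a|R,y)=A^Re^{(\beta+1)(z-z^*)}.$$

Hence action $a$ sends every $y$ in the interval $P=(\tau-z^*,\tau-z^*+\varepsilon)$ to the single point $y^*=\tau-z^*+\log(A^R/A^L)$. This action has positive true probability on $P$, because type $j$ takes it after every signal outside $T$.

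*Step 3: uniqueness.* For $y\le\tau-z^*$, type $j$ ignores her signal, so the updates after $a_1$ and $a_M$ are exactly $-c_1$ and $c_M$. This region can be reached from any $y$ by playing $a_1$.

The numbers $nc_M-mc_1$, with integers $m,n\ge1$, are dense in $\mathbb R$. So a further run of $a_1$, followed by a run of $a_M$, lands in $P$. Since $\varepsilon<c_M$, the path stays in the region until its last step.

Thus $y^*$ is reached with positive probability from every $y$, and every stationary distribution has an atom there. If there were two stationary distributions, the normalized positive and negative parts of their difference would be stationary and mutually singular. This is impossible, so $\mu$ is unique. □

## B Proofs from Section 4

**A Common Construction.** The prior is uniform, and a binary signal matches the state with probability $2/3$. Let $\ell=\log2$. For $a\prec a'$, let $[a,a']$ be an autarkic type that chooses $a$ after the low signal and $a'$ after the high one. The only non-social type with a positive true share is $[a_1,a_M]$.

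Social type $i$ believes that everyone is autarkic. She puts positive weight on $[a_1,a_M]$. For each other action $a$, she puts weight $w_{ia}^+>0$ on $[a_1,a]$ and weight $w_{ia}^->0$ on $[a,a_M]$. Her updates do not depend on beliefs:

$$g_i(a_1)=-\ell,\qquad g_i(a_M)=\ell,\qquad g_i(a)=\log\frac{2w_{ia}^++w_{ia}^-}{w_{ia}^++2w_{ia}^-}.$$

The last expression can take any value in $(-\ell,\ell)$, separately for each $i$ and $a$.

Any increasing threshold rule is optimal for suitable payoffs. Give the unused actions distinct payoffs below those of the used ones. Assumptions 1 to 4 then hold. In state $L$, the action of an autarkic agent has expected update $-\ell/3$ for every social type.

**Proof of Proposition 1.** The autarkic share is $1/9$, and each social type has share $4/9$. Type 1 chooses between two interior actions whose updates are zero. There are three further interior actions $b\prec m\prec d$, with

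$$g(b)=(0,\ell/2),\qquad g(m)=(\ell/2,0),\qquad g(d)=(0,-\ell/2).$$

In the first environment, type 2 chooses $d$ if her posterior log odds are positive and $b$ otherwise. In the second, she instead chooses $m$ when they lie in $(-2\ell,2\ell]$. The two environments coincide at certain beliefs. If $q_b,q_m,q_d$ are her choice probabilities, then

$$\gamma(x)=\tfrac{\ell}{27}\,(-1+6q_m,\ -1+6q_b-6q_d).$$

At every vertex, $\gamma_1<0$ and $2\in U(v)$. So $\Lambda=\emptyset$.

In the first environment, $\gamma_1=-\ell/27$ everywhere. Hence $X_{1,t}\to-\infty$ by (F1).

In the second, $q_m=1$ when $|x_2|<\ell$. When $|x_2|\ge\ell$, any choice of type 2 other than $m$ lowers $|x_2|$ by $\ell/2$. The drift of $|x_2|$ is therefore at most $\frac{\ell}{27}(3-6(1-q_m))$. So $x_1-|x_2|$ has drift at least $2\ell/27$ everywhere, and $X_{1,t}\to+\infty$.

In both environments type 2 cycles, because $\Lambda=\emptyset$. □

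**Proof of Proposition 2.** The autarkic share is $1/16$, and each social type has share $5/16$. The interior actions are $b\prec d_1\prec d_2\prec d_3$. Type $j$ chooses $d_j$ if her posterior log odds are positive and $b$ otherwise. Set $g(b)=0$ and

$$g(d_1)=\tfrac{\ell}{15}(0,4,0),\qquad g(d_2)=\tfrac{\ell}{15}(-8,2,10),\qquad g(d_3)=\tfrac{\ell}{15}(8,-4,0).$$

Let $s_j$ be the probability that type $j$ chooses $d_j$. Then $\gamma=\frac{\ell}{48}G$, where

$$G=(-1-8s_2+8s_3,\ \ -1+4s_1+2s_2-4s_3,\ \ -1+10s_2).$$

Label the vertices by $s_1s_2s_3$.

| Vertex | $G$ | $U$ | Vertex | $G$ | $U$ |
|---|---|---|---|---|---|
| 000 | $(-1,-1,-1)$ | $\emptyset$ | 110 | $(-9,5,9)$ | $\{1,3\}$ |
| 100 | $(-1,3,-1)$ | $\{1,2\}$ | 011 | $(-1,-3,9)$ | $\{2\}$ |
| 010 | $(-9,1,9)$ | $\{3\}$ | 101 | $(7,-1,-1)$ | $\{3\}$ |
| 001 | $(7,-5,-1)$ | $\{1,3\}$ | 111 | $(-1,1,9)$ | $\{1\}$ |

The environment is identified at certainty, and correct learning is the only stable vertex. Within each square face, every arrow points forward in the order below. This remains true if any subset of $U$ is allowed to switch at once.

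| Face | Order | Face | Order |
|---|---|---|---|
| $s_1=0$ | 010, 011, 001, 000 | $s_1=1$ | 101, 100, 110, 111 |
| $s_2=0$ | 001, 101, 100, 000 | $s_2=1$ | 110, 010, 111, 011 |
| $s_3=0$ | 100, 110, 010, 000 | $s_3=1$ | 111, 011, 001, 101 |

No proper face contains a cycle, so mixed learning has probability zero by Theorem 2.

Finally, let $W=x_1+x_2+x_3$. Its drift is

$$\tfrac{\ell}{48}\big(-3+4(s_1+s_2+s_3)\big).$$

If $W>3\ell$, then some $x_j>\ell$. For that type $s_j=1$, so the drift is at least $\ell/48$.

From any initial belief, a finite run of $a_M$ makes $W$ as large as we wish. By (F1), with positive probability $W$ then stays above $3\ell$ forever. On this event learning is not correct. Every other vertex has probability zero by Theorem 1, and mixed outcomes have already been excluded. Hence, almost surely on this event, all three types cycle. □
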